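\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\usepackage[letterpaper,hmargin=1.0in,vmargin=1.0in]{geometry}
\parskip \smallskipamount
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\TW}{\mathrm{TW}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title[Monotonicity of the convergence to the Tracy--Widom laws]{On the monotonicity of the convergence to the Tracy--Widom laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Consider the logarithm of the $k$-th largest eigenvalue of the $n\times m$ Laguerre $\beta$-ensemble, centered and scaled at the soft edge with $n+c$ and $m+c$ in place of $n$ and $m$. For every $\beta>0$ and $c>\frac12-\frac1\beta$, we prove that it is stochastically increasing in each dimension once both dimensions exceed a constant independent of $k$. If $c$ exceeds a constant depending only on $\beta$, this holds in all dimensions. The threshold is sharp: for fixed $c<\frac12-\frac1\beta$ and fixed $k$, monotonicity fails in all large dimensions. In particular, the logarithms of the edge singular values of large real Gaussian matrices, with the classical centering and scaling, increase stochastically to their Tracy--Widom limits.
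\end{abstract}
\maketitle

\section{Introduction and main result}
Fix $\beta>0$. Call a pair $(n,m)$ of positive reals \emph{admissible} if $d=\min(n,m)$ is an integer. The Laguerre $\beta$-ensemble with these dimensions consists of points $\lambda_1>\dots>\lambda_d>0$, also written $\lambda_k(n,m)$, with density
\begin{align}\label{eq:density}
\rho(\lambda)=\frac1{Z_{n,m}}\prod_{i}\lambda_i^{\gamma(|m-n|+1)-1}e^{-\gamma\lambda_i}\prod_{i<j}(\lambda_i-\lambda_j)^\beta,\qquad \gamma=\frac\beta2 .
\end{align}
The normalizing constant is \cite{For10}
\begin{align}\label{eq:Z}
Z_{n,m}=\gamma^{-\gamma nm}\prod_{j=1}^d\frac{\Gamma(\gamma j)\,\Gamma(\gamma(|m-n|+j))}{\Gamma(\gamma)}.
\end{align}
For integer dimensions and $\beta=1$ or $2$, the $\sqrt{\lambda_k}$ are the singular values of an $n\times m$ matrix $X$ with independent standard real or complex Gaussian entries.

Bandeira, Kennedy and Singer \cite{BKS16} conjectured that the expected average singular value of a normalized square Gaussian matrix approaches its limit monotonically. Hutn\'{\i}k \cite{H26,H26R} proved this. For $\beta=2$, Baslingker and Dan \cite{BD26} and Hutn\'{\i}k \cite{H26} treated the moments $\E\sum_i\lambda_i^r$, $r>0$, by a recursion in the dimension. These results concern expectations of linear statistics, on the scale of the Marchenko--Pastur law. We ask whether monotonicity also holds for the distribution of each eigenvalue, on the scale of the edge fluctuations.

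For a real shift $c>-d$, put
\[
N=n+c,\qquad M=m+c,\qquad b=(\sqrt N+\sqrt M)^2,\qquad \delta=(b\sqrt{NM})^{-1/3},
\]
and define
\[
\xi_{k,c}(n,m)=\frac1\delta\log\frac{\lambda_k(n,m)}{b}.
\]
Ram\'{\i}rez, Rider and Vir\'ag \cite[Theorem 1.4]{RRV11} showed that, for fixed $k$,
\begin{align}\label{eq:RRV}
\xi_{k,c}(n,m)\Longrightarrow \TW^{(k)}_\beta\qquad\text{as }\min(n,m)\to\infty .
\end{align}
Here $-\TW_\beta^{(k)}$ is the $k$-th lowest eigenvalue of the stochastic Airy operator, so $\TW^{(1)}_\beta$ has the Tracy--Widom $\beta$ law. Their statement has $c=0$ and $\lambda_k/b-1$ in place of the logarithm. Neither the logarithm nor a fixed shift affects the limit.

For $k=1$ and $\beta=1,2$, El Karoui \cite{EK06} and Ma \cite{Ma12} proved that the shift
\[
c^*=\frac12-\frac1\beta
\]
gives an error of order $n^{-2/3}$ when the dimensions are proportional. See Bornemann \cite{Bor24} for asymptotic expansions, and Forrester and Trinh \cite{FT18} for optimal centerings of the density at even $\beta$. Stochastic comparisons between different values of $\beta$ are due to Pedreira \cite{Ped22} and Baslingker \cite{B23,B26}, and finite-size tail bounds appear in \cite{LR10,B26}. At $\beta=\infty$ the eigenvalues become zeros of orthogonal polynomials, which are classically compared with the Airy zeros by Sturm's method \cite[Chapter 6]{Sze75}.

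Write $Y\preceq Y'$ if $\Pp(Y>t)\le \Pp(Y'>t)$ for all $t$. The following theorem shows that $c^*$ is the threshold for monotone convergence in \eqref{eq:RRV}.

\begin{theorem}\label{thm:main}
Fix $\beta>0$. For admissible pairs $(n-1,m)$, $(n,m)$ and $1\le k\le\min(n-1,m)$, consider the inequality
\begin{align}\label{eq:main}
\xi_{k,c}(n-1,m)\preceq \xi_{k,c}(n,m).
\end{align}
\begin{enumerate}
\item For each $\varepsilon>0$ there is $N_0=N_0(\beta,\varepsilon)$ such that \eqref{eq:main} holds for every $k$ whenever $c\ge c^*+\varepsilon$ and $\min(n,m)+c\ge N_0$.
\item There is $c_\beta$ such that, for $c\ge c_\beta$, \eqref{eq:main} holds for all $n,m,k$.
\item For fixed $c<c^*$ and fixed $k$, \eqref{eq:main} fails whenever $\min(n,m)$ is large enough.
\end{enumerate}
\end{theorem}

By symmetry the same statements hold for a step in $m$. Part (1) covers the classical centering $c=0$ for all $\beta<2$, and every $c>0$ for complex matrices. We do not compute $N_0$ or $c_\beta$, and we do not decide the critical case $c=c^*$.

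The proof replaces the moment recursion by a parabolic equation that interpolates between the two dimensions. For matrices, the interpolation lowers the variance of one row of $X$ from $1$ to $0$. For general $\beta$ it is a rank one spiked ensemble, as in \cite{For13}. The equation is a finite-size counterpart of that of Bloemendal and Vir\'ag \cite{BV13}, and for $\beta=k=1$ it is closely related to Muirhead's system \cite{Mui70}. We derive the form we need and then construct barriers for it.

\begin{proof}
Put
\[
\kappa=\frac2\beta,\qquad p=\sqrt{N/b},\qquad q=\sqrt{M/b}=1-p,\qquad R=\frac{NM}b=q^2N .
\]
Then $\frac14\min(N,M)\le R\le \min(N,M)$. Steps 1--6 prove (1). In them $c\ge c^*+\varepsilon$ and $R$ is large. All constants, and the meaning of ``large'', depend only on $\beta$ and $\varepsilon$. Part (2) follows with $c_\beta=\max(N_0(\beta,1),3/2)$. Step 7 proves (3).

\step{Step 1. The equation.} This step applies to any admissible pair. Let $(w_0,\dots,w_d)$ be a Dirichlet vector with parameters $\gamma_0=\gamma(n-d)$ and $\gamma_1=\dots=\gamma_d=\gamma$, where $w_0=0$ if $n=d$. Put $\lambda_0=0$, $L=\sum w_i\lambda_i$ and $\tau=\sum\lambda_i$. For $z<\gamma$, averaging over $w$ only, define
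\[
\omega=\E_w[e^{zL}],\qquad \omega_i=\E_w[w_ie^{zL}],\qquad \omega_{ij}=\E_w[w_iw_je^{zL}].
\]
Integration by parts in the direction $\partial_{w_i}-\partial_{w_j}$ gives
\begin{align}\label{eq:dir}
z(\lambda_i-\lambda_j)\omega_{ij}=\gamma_j\omega_i-\gamma_i\omega_j,\qquad 0\le i,j\le d .
\end{align}
Multiplying by $\lambda_i-\lambda_j$ and summing over $i<j$, we get
\begin{align}\label{eq:dir2}
z\sum_i\lambda_i^2\omega_i=z\,\partial_z^2\omega+\gamma n\,\partial_z\omega-\gamma\tau\omega .
\end{align}

For $l=0,1$, let $D_l=\rho^{-1}\sum_{i=1}^d\partial_{\lambda_i}(\lambda_i^{l+1}\omega_i\rho)$. Use $\partial_{\lambda_i}\omega_i=z\omega_{ii}=z\omega_i-z\sum_{j\ne i}\omega_{ij}$ and \eqref{eq:dir}. With indices now running from $1$ to $d$,
\[
D_l=\sum_{i}\omega_i\Big[(l+\gamma(m-d+1))\lambda_i^l+(z-\gamma)\lambda_i^{l+1}+\gamma\sum_{j\neq i}\frac{\lambda_i^{l+1}-\lambda_j^{l+1}}{\lambda_i-\lambda_j}\Big]+\gamma\omega_0\sum_{i}\lambda_i^l .
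\]
Either $\omega_0=0$ or $d=m$. Together with \eqref{eq:dir2}, this gives
\begin{align}\label{eq:D}
\begin{split}
D_0&=\gamma m\omega+(z-\gamma)\partial_z\omega,\\
zD_1&=z\partial_zD_0+\gamma nD_0-\gamma\,(\gamma nm\omega+z\partial_z\omega-\gamma\tau\omega).
\end{split}
\end{align}

Let $\Omega(x,z)=\E[\omega;\lambda_k\le x]$ and $H=\E[D_0;\lambda_k\le x]=\gamma m\Omega+(z-\gamma)\Omega_z$. Rescaling $\lambda$ by $x$ shows that $\Omega$ is smooth and that
\begin{align}\label{eq:scale}
x\Omega_x=\E[\gamma nm\omega+z\partial_z\omega-\gamma\tau\omega;\ \lambda_k\le x].
\end{align}
The function $\rho$ vanishes at collisions, and $\lambda_d\rho$ vanishes at $\lambda_d=0$. By the divergence theorem,
\[
\E[D_l;\lambda_k\le x]=x^{l+1}\int_{\lambda_k=x}\omega_k\rho,\qquad \E D_0=0 .
\]
Thus $H\ge0$, $\E[D_1;\lambda_k\le x]=xH$, and $\E\omega=(1-z/\gamma)^{-\gamma m}$. Now \eqref{eq:D} and \eqref{eq:scale} give $zH_z+(\gamma n-xz)H=\gamma x\Omega_x$.

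For $\theta<1$ define
\[
F(x,\theta)=(1-\theta)^{\gamma m}\,\Omega(x,\gamma\theta).
\]
This is the distribution function of $\lambda_k$ when the law of $(\lambda,w)$ is tilted by $e^{\gamma\theta L}$. Since $H=-(1-\theta)^{1-\gamma m}F_\theta$, we have $F_\theta\le0$ and
\begin{align}\label{eq:pde}
xF_x+\kappa\theta(1-\theta)F_{\theta\theta}+\big[(n-x\theta)(1-\theta)+(m-\kappa)\theta\big]F_\theta=0 .
\end{align}

\step{Step 2. Boundary values.} We claim that
\begin{align}\label{eq:ends}
F(x,0)=\Pp(\lambda_k(n,m)\le x),\qquad \lim_{\theta\to-\infty}F(x,\theta)=\Pp(\lambda_k(n-1,m)\le x),
\end{align}
with the limit uniform in $x$. The first identity is immediate. For the second, use the variables $v_i=|\theta|w_i$ in the tilted law.

If $n>m$, then $d=m\le n-1$, and the density of $(\lambda,v_1,\dots,v_m)$ converges pointwise to
\[
\frac{\Gamma(\gamma n)}{\Gamma(\gamma)^m\Gamma(\gamma(n-m))}\,\rho(\lambda)\prod_{i=1}^m v_i^{\gamma-1}e^{-\gamma v_i\lambda_i}.
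\]
If $n\le m$, put also $u=|\theta|\lambda_n$. The density of $u$ and $(\lambda_i,v_i)_{i<n}$ converges pointwise to
\[
\frac{\Gamma(\gamma n)\,u^{\gamma(m-n+1)-1}e^{-\gamma u}}{\Gamma(\gamma)^nZ_{n,m}}\prod_{i<n}v_i^{\gamma-1}\lambda_i^{\gamma(m-n+3)-1}e^{-\gamma(1+v_i)\lambda_i}\prod_{i<j<n}(\lambda_i-\lambda_j)^\beta .
\]
In both cases, integrating out the auxiliary variables and using \eqref{eq:Z} gives exactly the density \eqref{eq:density} for $(n-1,m)$. Scheff\'e's lemma proves \eqref{eq:ends}.

\step{Step 3. A bound on logarithmic derivatives.} In this step probabilities refer to the ensemble $(n-1,m)$. Let
\[
\Lambda_k(x)=x\,\partial_x\log\Pp(\lambda_k\le x)>0 .
\]
The density of $(\log\lambda_i)_i$ is log-concave, because $\log(e^{y}-e^{y'})$ is concave on $y>y'$. By Pr\'ekopa's theorem, $\Lambda_k$ is nonincreasing (see \cite{BK24} for log-concavity in these ensembles).

The density $\rho$ is also log-supermodular, and remains so after conditioning on $\{\lambda_k\le x\}$. Under such a density, increasing functions are positively correlated \cite{KR80}; this property is also used in \cite{H26}. Hence $\E[f\mid A']\le\E[f\mid A]$ if $f$ is increasing and $A'\subset A$ are events of the form $\{\lambda_j\le x\}$. We use this twice. By \eqref{eq:scale}, $\kappa\Lambda_k(x)=(n-1)m-\E[\tau\mid\lambda_k\le x]$, so $\Lambda_k\le\Lambda_1$. Next, for $k=1$ and $0\le\theta<1$, the function $\omega$ is increasing in $\lambda$. So $F(x,\theta)/F(x,0)$ is nondecreasing in $x$, that is, $xF_x\ge\Lambda_1F$.

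Fix $x_1>0$ and put $f(\phi)=F(x_1,\sin^2\phi)$ for $0<\phi<\pi/2$, still with $k=1$. Then \eqref{eq:pde} gives
\[
\tfrac\kappa4f''+\tfrac12\big[(n-1-\tfrac\kappa2)\cot\phi+(m-\tfrac\kappa2)\tan\phi-x_1\sin\phi\cos\phi\big]f'+\Lambda_1(x_1)f\le0 .
\]
As $c>-\kappa/2$, the bracket is at most $U_{x_1}(\phi)$, where
\[
U_x(\phi)=N\cot\phi+M\tan\phi-x\sin\phi\cos\phi .
\]
Suppose $U_{x_1}\le\bar U$ on an interval of length $\ell$, with $\bar U\geq0$. Since $f'\le0$, the positive function $\tilde f=fe^{\bar U\phi/\kappa}$ satisfies $\kappa^2\tilde f''+(4\kappa\Lambda_1(x_1)-\bar U^2)\tilde f\le0$ there. Sturm's comparison theorem gives $4\kappa\Lambda_1(x_1)\le\bar U^2+(\kappa\pi/\ell)^2$. Therefore, for every $k$,
\begin{align}\label{eq:sturm}
2\sqrt{\kappa\Lambda_k(x_1)}\le \bar U+\kappa\pi/\ell .
\end{align}

To choose the interval, we parametrize $x\in(0,b]$ by $y\in(0,1]$. Set $s=y\sqrt{NM}$ and
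\begin{align}\label{eq:param}
\theta_x=\frac{N+s}{N+M+2s},\quad a=\theta_x(1-\theta_x),\quad x=\frac sa,\quad r=\frac{NM-s^2}{N+M+2s},\quad S=\frac{r^2}a .
\end{align}
With $\mu=pq(1-y)\le\frac14$ and $u=\mu(1-y)/y$, we have
\begin{align}\label{eq:xy}
N+M+2s=b(1-2\mu),\qquad \frac bx=\frac{1+u}{(1-2\mu)^2}.
\end{align}
So $x$ increases from $0$ to $b$ with $y$. Also $a\le pq$, $sa\le R$ and $R(1-y)\le r\le\min(N,2R)$. Let
\[
B(\theta)=(N-x\theta)(1-\theta)+M\theta=b(\theta-p)^2-(x-b)\theta(1-\theta).
\]
Substitution gives
\begin{align}\label{eq:crit}
B(\theta_x)=2r,\qquad B'(\theta_x)=r(1-2\theta_x)/a .
\end{align}
Hence $U_x=B/\sqrt{\theta(1-\theta)}$ has a critical point at $\sin^2\phi=\theta_x$, with value $2r/\sqrt a$.

In the variable $\nu=\log\tan\phi$ we have $\partial_\nu^2U_x=U_x+8x(\sin\phi\cos\phi)^3$. Take the $\nu$-interval of length $R^{-1/3}$ that starts at the critical point. On it, $d\phi/d\nu=\sin\phi\cos\phi=\sqrt a\,(1+O(R^{-1/3}))$. Since $xa^2=sa\le R$ and $r\le2R$, it follows that
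\[
U_x\le a^{-1/2}(2r+CR^{1/3})\ \text{ on this interval},\qquad 1/\ell\le Ca^{-1/2}R^{1/3}.
\]
Now $U_{x_1}=U_x+(x-x_1)\sin\phi\cos\phi$. By \eqref{eq:sturm}, for $0<x_1\le x\le b$,
\begin{align}\label{eq:Lambda}
2\sqrt{\kappa\Lambda_k(x_1)}\le a^{-1/2}\Big(2r+\tfrac{11}{10}\,a(x-x_1)+CR^{1/3}\Big).
\end{align}

\step{Step 4. Reduction to a barrier.} We return to the function $F$ of the ensemble $(n,m)$, on $\theta\le0$. Change variables by
\[
x=be^{p\eta},\qquad \theta=-p(1-v)/v,\qquad \eta\in\mathbb R,\quad 0<v\le1,
\]
and put
\[
\zeta=\frac{e^{p\eta}-1}p,\qquad h=(1-v)(p+qv),\qquad e_c=cv^2+\kappa v(1-v)(p+2qv).
\]
Then $\partial_\theta=p^{-1}v^2\partial_v$, $\theta(1-\theta)=-ph/v^2$ and $B=N(1+\zeta h)/v^2$. The bracket in \eqref{eq:pde} is $B-c-\kappa\theta$, so the equation becomes
\begin{align}\label{eq:L}
\mathcal LF:=F_\eta+\big[N(1+\zeta h)-e_c\big]F_v-\kappa v^2hF_{vv}=0 .
\end{align}
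By \eqref{eq:ends}, $F$ extends continuously to $v=0$, with
\[
F(\eta,v)\le F(\eta,0)=\Phi(\eta):=\Pp(\lambda_k(n-1,m)\le be^{p\eta}).
\]

Let $b_-,\delta_-$ be the normalizing constants of $(n-1,m)$. Fix $t\in\mathbb R$ and define $\eta_0,\eta_1$ by
\[
x_0=be^{p\eta_0}=be^{\delta t},\qquad x_1=be^{p\eta_1}=b_-e^{\delta_-t}.
\]
Then \eqref{eq:main} says that, for every $t$,
\begin{align}\label{eq:goal}
F(\eta_0,1)\le\Phi(\eta_1).
\end{align}
Put $T=N(\eta_0-\eta_1)$ and $\bar h=\int_0^1h\,dv=(1+2p)/6$. Expanding $\sqrt{b_-/b}=q+p\sqrt{1-1/N}$, we get, uniformly in $p$,
\begin{align}\label{eq:T}
T=\frac Np\log\frac b{b_-}-N\Big(\frac{\delta_-}\delta-1\Big)\eta_0
=1-\bar h\eta_0+\frac{1+p}{4N}+O\Big(\frac{|\eta_0|}N+\frac1{N^2}\Big).
\end{align}
If $\eta_0\ge7$, then $T<0$, and \eqref{eq:goal} follows from $F\le\Phi$. So assume $\eta_0<7$.

Let $\sigma=\Phi'(\eta_1)/\Phi(\eta_1)=p\Lambda_k(x_1)$ and $K=\kappa\sigma/N^2$. For a smooth function $G(\eta,v)$, put
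\[
W=\exp\Big\{\sigma\Big(\eta-\eta_1-\frac1N\int_0^vG(\eta,v')\,dv'\Big)\Big\}.
\]
Then $\mathcal LW=\sigma W\,\mathcal E[G]$, where
\begin{align}\label{eq:E}
\begin{split}
\mathcal E[G]&=1-(1+\zeta h)G-Kv^2hG^2+\frac1N\mathcal R_cG,\\
\mathcal R_cG&=e_cG+\kappa v^2hG_v-\int_0^vG_\eta\,dv' .
\end{split}
\end{align}
We claim that \eqref{eq:goal} holds if there is a smooth $G>0$ with
\begin{align}\label{eq:need}
\mathcal E[G]>0\ \text{ on }(-\infty,\eta_0]\times[0,1],\qquad \int_0^1G(\eta_0,v)\,dv\ge T .
\end{align}

Indeed, let $V=\Phi(\eta_1)W$. Since $\Phi$ is log-concave, $F\le V$ at $v=0$. Also $F\to0$ uniformly as $\eta\to-\infty$. So a positive supremum of $F-V$ on the strip would be attained at a point with $v>0$, where $(F-V)_\eta\ge0$. If $v<1$ there, then $(F-V)_v=0$ and $(F-V)_{vv}\le0$. If $v=1$, then $(F-V)_v\ge0$, $h=0$, and the coefficient of $\partial_v$ in \eqref{eq:L} is $n>0$. In both cases $\mathcal L(F-V)\ge0$, contradicting $\mathcal LV>0$. Thus $F(\eta_0,1)\le V(\eta_0,1)\le\Phi(\eta_1)$.

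For $G>0$, the quantity $\mathcal R_cG$ is nondecreasing in $c$. In checking \eqref{eq:need} we may therefore replace $\mathcal R_c$ by $\mathcal R:=\mathcal R_{c^*+\varepsilon}$.

\step{Step 5. The barrier near and above the edge.} Write $\eta^-=\max(-\eta,0)$. For $-\frac14\le\eta\le7$, let
\[
J(\eta)=\int_0^1\Big[\frac1{1+\zeta h}-\frac q3(\eta^-)^2\frac{v^2h}{(1+\zeta h)^3}\Big]dv-(1-\bar h\eta).
\]
We allow all $p\in[0,1]$ here, with $\zeta=\eta$ at $p=0$. Taylor expansion gives
\[
J(\eta)=\Big(\frac p{12}+\frac{q^2}{30}\Big)\eta^2-\frac q3\Big(\frac p{12}+\frac q{20}\Big)(\eta^-)^2+O(|\eta|^3)\ge\frac{\eta^2}{60}+O(|\eta|^3).
\]
For $\eta>0$ we have $\eta>\zeta/(1+\bar h\zeta)$. This is clear for $p=0$, and otherwise follows from $\bar h\ge p/2$ and $\log(1+z)>z/(1+z/2)$ for $z>0$. By Jensen's inequality, $J(\eta)\geq(1+\bar h\zeta)^{-1}-1+\bar h\eta>0$. Compactness now gives absolute constants $\eta_*\in(0,\frac14)$ and $\varepsilon_0>0$ such that
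\begin{align}\label{eq:J}
J(\eta)\ge\varepsilon_0\eta^2,\qquad -\eta_*\le\eta\le7 .
\end{align}

Suppose $-\eta_*\le\eta_0<7$. Then $b-x_1\le bp(\eta_0^-+C/N)$. Apply \eqref{eq:Lambda} with $x=b$, where $r=0$ and $a=pq$, at the point $\min(x_1,b)$. As $\Lambda_k$ is nonincreasing, we get $2\sqrt K\le\frac{11}{10}\sqrt q\,\eta_0^-+CN^{-2/3}$. Hence
\begin{align}\label{eq:K}
K\le\frac q3(\eta_0^-)^2+CN^{-4/3}.
\end{align}

Fix a smooth nondecreasing function $\psi$ with $\psi(z)\ge z$ for all $z$, $\psi(z)=z$ for $z\ge-\frac14$, and $\psi(z)=-\frac12$ for $z\le-1$. Put $A=1+\psi(\zeta)h\ge\frac12$ and
\begin{align}\label{eq:G}
G_0=\frac2{A+\sqrt{A^2+4Kv^2h}},\qquad G_1=\frac{\mathcal RG_0-\varepsilon/6}{1+Kv^2hG_0^2},\qquad G=G_0\Big(1+\frac{G_1}N\Big).
\end{align}
The functions $G_0,G_1$ and their first derivatives are uniformly bounded for $\eta\le7$, so $G>0$. Since $AG_0+Kv^2hG_0^2=1$ and $A\ge1+\zeta h$,
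\begin{align}\label{eq:EG}
\mathcal E[G]\ge1-AG-Kv^2hG^2+\frac1N\mathcal RG=\frac\varepsilon{6N}+O(N^{-2}),
\end{align}
which is positive.

At $\eta=0$ and $K=0$ we have $G_0=1$ and $\partial_\eta G_0=-h$. In that case
\[
\int_0^1\mathcal RG_0\,dv=\frac{c^*+\varepsilon}3+\frac\kappa6+\frac{1+3p}{12}=\frac{1+p}4+\frac\varepsilon3 .
\]
This is where the value of $c^*$ enters. Comparing with \eqref{eq:T}, we obtain, at $\eta=\eta_0$,
\begin{align}\label{eq:gain}
\int_0^1G\,dv-T=\int_0^1G_0\,dv-(1-\bar h\eta_0)+\frac\varepsilon{6N}+O\Big(\frac{|\eta_0|+|K|}N+\frac1{N^2}\Big).
\end{align}
At $\eta_0$ we have $A=1+\zeta h$, because $\zeta\ge\eta_0\ge-\frac14$. Also $G_0\ge A^{-1}-Kv^2hA^{-3}$. By \eqref{eq:J} and \eqref{eq:K}, the right side of \eqref{eq:gain} is at least
\[
\varepsilon_0\eta_0^2-\frac{C|\eta_0|}N+\frac\varepsilon{6N}-CN^{-4/3},
\]
which is positive for large $N$. This proves \eqref{eq:need} for $-\eta_*\le\eta_0<7$.

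\step{Step 6. The barrier below the edge.} For $x=be^{p\eta}<b$ we use the quantities \eqref{eq:param}. By \eqref{eq:crit}, the quartic
\[
P(\theta)=B(\theta)^2+4S\theta(\theta-1)
\]
has a double root at $\theta_x$. Differentiating $P(\theta_x)=0$ in $x$ gives $dS/dx=-r$. Since $S\to NM$ as $x\to0$ and $r\le N$, we have $S\ge N(M-x)$.

For $\theta\le0$, let $g=2/(B+\sqrt P)$ be the positive solution of
\begin{align}\label{eq:g}
Bg+S\theta(\theta-1)g^2=1 ,
\end{align}
and put $\widehat G(v)=Ng/v^2$. Then
\begin{align}\label{eq:Ghat}
(1+\zeta h)\widehat G+\widehat Kv^2h\widehat G^2=1,\qquad \widehat K=pS/N^2 .
\end{align}
Since $1+\zeta h>0$ at $v=0$ and $v=1$, the function $\widehat G$ is smooth on $[0,1]$. We need pointwise bounds on $\widehat G$ and a lower bound on its integral.

\emph{Pointwise bounds.} With $\tilde g=(1-\theta)g$, equation \eqref{eq:g} reads
\[
\tilde g\Big[N+x|\theta|+\frac{|\theta|}{1+|\theta|}(S\tilde g-M)\Big]=1 .
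\]
If $\tilde g>1/N$, then $S\tilde g-M\ge-x$ and the left side exceeds $1$. So $\tilde g\le1/N$, and $g<g(0)=1/N$ for $\theta<0$. For a fixed value $g\in(0,1/N)$, the left side of \eqref{eq:g} is a convex quadratic in $\theta$ that is less than $1$ at $\theta=0$. It therefore equals $1$ at only one negative $\theta$. Hence $g$ is injective, and so increasing in $\theta$. In terms of $\widehat G$, these facts say
\begin{align}\label{eq:point}
v(p+qv)\widehat G\le1,\qquad v\widehat G_v\ge-2\widehat G .
\end{align}

\emph{The integral.} Let $I(x)=S\int_{-\infty}^0g\,d\theta$, so that $S\int_0^1\widehat G\,dv=NI/p$. From $Sg=(\sqrt P-B)/(2\theta(\theta-1))$ we get
\[
\partial_x(Sg)=\frac12\Big(\frac{B-2r}{\sqrt P}-1\Big).
\]
Write $B-2r=(\theta_x-\theta)\,l(\theta)$ and $P=(\theta_x-\theta)^2Q(\theta)$, where $l$ is affine with slope $-x$. The polynomial $P-(B-2r)^2$ has degree at most two, so $Q-l^2$ is constant in $\theta$. Therefore $\partial_x(Sg)=-\frac1{2x}\partial_\theta(\sqrt Q-l)$, and
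\[
I'(x)=-\frac{\sqrt{Q(0)}-l(0)}{2x}=-\frac r{x\theta_x}.
\]
Both $I$ and $S$ tend to $0$ as $x\uparrow b$. As functions of $|\eta|$ they satisfy
\begin{align}\label{eq:derivs}
\frac{d}{d|\eta|}\frac{NI}p=\frac{Nr}{\theta_x},\qquad \frac d{d|\eta|}\big[S(1+\bar h|\eta|)\big]=\frac{Nr}{\theta_x}\,\chi,
\end{align}
where, by \eqref{eq:param} and \eqref{eq:xy},
\[
\chi=\frac{y(1-2\mu)(1+\bar h|\eta|)+\bar hq(1-y^2)}{q+py}.
\]
By \eqref{eq:xy}, $p|\eta|\le\log(1+u)+4\mu/(1-2\mu)$. Hence
\begin{align}\label{eq:eta}
y(1-2\mu)|\eta|\le q(1-y)\Big[(1-y)\frac{\log(1+u)}u+4y\Big].
\end{align}
In particular,
\begin{align}\label{eq:eta2}
y|\eta|\le8q(1-y).
\end{align}
Insert \eqref{eq:eta} into the formula for $\chi$ and use the identity $1+2py-\bar h(2+4y)=\frac23q(1-y)$. This gives
\[
1-\chi\ge\frac{q(1-y)^2}{q+py}\Big[\frac23q+\bar h\Big(1-\frac{\log(1+u)}u\Big)\Big]\ge0 .
\]

If $|\eta|\ge\eta_*/2$, then \eqref{eq:eta2} gives $y\le Cq(1-y)$. In that case $1-y$, $q/(q+py)$ and $u/p$ are bounded below by positive absolute constants. Since $p+q=1$, so is $1-\chi$. Moreover, $r/\theta_x=(NM-s^2)/(N+s)$ increases with $|\eta|$, so at least half of its integral over $[0,|\eta|]$ comes from $[|\eta|/2,|\eta|]$. Integrating \eqref{eq:derivs}, we find an absolute constant $\varepsilon_1>0$ with
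\begin{align}\label{eq:slack}
\int_0^1\widehat G\,dv\ge(1+\varepsilon_1)^2(1+\bar h|\eta|),\qquad \eta\le-\eta_* .
\end{align}

Now suppose $\eta_0\le-\eta_*$ and take $x=x_0$. By \eqref{eq:T} and \eqref{eq:eta2},
\[
0\le a(x_0-x_1)\le\frac{spT}N=qyT\le C,\qquad r\ge R(1-y)\ge R/C .
\]
So \eqref{eq:Lambda} gives $\kappa\Lambda_k(x_1)\le S(1+CR^{-2/3})$, and hence $K\le(1+\varepsilon_1)\widehat K$. Choose $G=\widehat G/(1+\varepsilon_1)$, with $\widehat G$ computed at $x_0$, so that $G$ does not depend on $\eta$. By \eqref{eq:point}, $\mathcal RG\ge-C$. Since $\zeta$ increases with $\eta$, \eqref{eq:Ghat} gives
\[
\mathcal E[G]\ge1-\frac1{1+\varepsilon_1}-\frac CN>0\qquad\text{for }\eta\le\eta_0 .
\]
By \eqref{eq:slack} and \eqref{eq:T}, $\int_0^1G\,dv\ge T$. So \eqref{eq:need} holds in this range too, and (1) is proved.

\step{Step 7. Sharpness.} Fix $k$ and $c=c^*+\varepsilon$ with $\varepsilon<0$, and let $R\to\infty$. Constants may now depend on $k$. The identities \eqref{eq:L}, \eqref{eq:T} and \eqref{eq:E} remain valid.

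Let $\Psi$ be the distribution function of $\xi_{k,c}(n-1,m)$ and let $t_1$ be its median. Choose $t$ to minimize $\Psi(t)+\frac14e^{t_1-t}$. The minimum is attained and is at most $\frac34$. By the tightness in \eqref{eq:RRV}, $t_1$ and $t$ stay bounded. Define $\eta_0,\eta_1$ from this $t$, and put $a_0=\frac14e^{t_1-t}$. Minimality says that
\[
\Phi(\eta)\ge\Phi(\eta_1)+a_0\big(1-e^{\sigma(\eta-\eta_1)}\big)\quad\text{for all }\eta,\qquad\text{where now }\sigma=-p/\delta_- .
\]
Since $p/\delta=(N^2q)^{1/3}=N^{1/2}R^{1/6}$, we have
\[
\sigma\to-\infty,\qquad K=\kappa\sigma/N^2=O(N^{-4/3}),\qquad \eta_0^2=o(1/N).
\]

Define $G$ by \eqref{eq:G} with these $K$ and $\varepsilon$, and define $W$ as in Step 4. On $[-\frac14,\eta_0]\times[0,1]$ there is equality in \eqref{eq:EG}, so $\mathcal E[G]<0$. Thus $V=\Phi(\eta_1)+a_0(1-W)$ satisfies $\mathcal LV<0$. We have $V\le F$ at $v=0$, and $V<0\le F$ at $\eta=-\frac14$. The maximum principle of Step 4, applied to $V-F$, gives $V\le F$ on this rectangle.

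By \eqref{eq:gain}, $\int_0^1G(\eta_0,v)\,dv-T=\varepsilon/(6N)+o(1/N)<0$. As $\sigma<0$, this means $W(\eta_0,1)<1$. Hence $F(\eta_0,1)>\Phi(\eta_1)$, so \eqref{eq:main} fails.
\end{proof}

Monotone convergence turns the limit theorem \eqref{eq:RRV} into an inequality in finite dimensions. It also passes to the Hermite $\beta$-ensemble $\tilde\lambda_1(n)>\dots>\tilde\lambda_n(n)$, whose density is proportional to $\prod_ie^{-\beta\tilde\lambda_i^2/4}\prod_{i<j}(\tilde\lambda_i-\tilde\lambda_j)^\beta$. We record these consequences, along with an edge counterpart of the moment results of \cite{BD26,H26}.

\begin{proposition}\label{prop}
Let $\beta,\varepsilon>0$ and $c\ge c^*+\varepsilon$, and let $N_0$ be as in Theorem \ref{thm:main}.
\begin{enumerate}
\item If $(n,m)$ is admissible and $\min(n,m)+c\ge N_0$, then for all $k\le\min(n,m)$ and $t\in\mathbb R$,
\[
\Pp\big(\lambda_k(n,m)>be^{\delta t}\big)\le\Pp\big(\TW_\beta^{(k)}>t\big).
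\]
\item For $n\ge\max(k,N_0-c)$, the variables $(n+c)^{1/6}\big(\tilde\lambda_k(n)-2\sqrt{n+c}\big)$ increase stochastically with $n$ to $\TW_\beta^{(k)}$.
\item Fix $\alpha\ge0$, $r>0$ and $k$ with $\E\,\TW_\beta^{(k)}<0$. Then $n^{-r}\E[\lambda_k(n,n+\alpha)^r]$ is strictly increasing for all large $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1), assume $n\le m$. Apply Theorem \ref{thm:main} along $(n,m)$, $(n,m+1)$, $(n+1,m+1),\dots$, and use \eqref{eq:RRV}.

For (2), fix $n$ and let $m\to\infty$. By \eqref{eq:density}, \eqref{eq:Z} and Stirling's formula, the points $(\lambda_i-m)/\sqrt m$ converge in law to the Hermite ensemble. So $\xi_{k,c}(n,m)$ converges to the stated variable, and weak limits preserve $\preceq$. The limit in $n$ is identified in \cite[Theorem 1.1]{RRV11}.

For (3), write $\xi_n,b_n,\delta_n$ for the quantities attached to $(n,n+\alpha)$, and let $Y_n=\E e^{r\delta_n\xi_n}$. For large $n$, Theorem \ref{thm:main} and convexity give
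\[
Y_{n+1}\ge\E e^{r\delta_{n+1}\xi_n}\ge Y_n-r(\delta_n-\delta_{n+1})\,\E\big[\xi_ne^{r\delta_n\xi_n}\big].
\]
Under the quantile coupling, the integrable variables $\xi_n$ eventually increase to $\TW_\beta^{(k)}$, whose upper tail decays faster than exponentially \cite{RRV11}. By dominated convergence, $Y_n\to1$ and $\E[\xi_ne^{r\delta_n\xi_n}]\to\E\,\TW_\beta^{(k)}<0$. As $\delta_n-\delta_{n+1}$ has order $n^{-5/3}$, we get $Y_{n+1}/Y_n\ge1+n^{-5/3}/C$ for large $n$. The quantity in (3) is $(b_n/n)^rY_n$, and consecutive values of $b_n/n$ have ratio $1+O(n^{-2})$. This proves (3).
\end{proof}

The hypothesis in (3) holds for real and complex matrices and every $k$, since the means of $\TW_1^{(1)}$ and $\TW_2^{(1)}$ are about $-1.21$ and $-1.77$. So in large dimensions the expected normalized operator norm of a square complex Gaussian matrix increases, while its average singular value decreases.

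Part (1) transfers every upper tail bound for the limit to finite dimensions. Its right side is at most $\exp(-\frac23\beta kt^{3/2}(1+o(1)))$ as $t\to\infty$, for $k=1$ and all $\beta>0$ by \cite{RRV11}, and for $k\ge2$ and $\beta\ge2/k$ by \cite[Theorem 1.5]{B26}. The finite-dimensional upper bounds with this constant in \cite[Theorems 1.1 and 1.2]{B26} assume $\beta\ge1$, and for $k\geq2$ they exclude $1<\beta<2$.

\end{document}
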